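\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\title{A short proof of output-feedback stabilization\\ for a heat-heat cascade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns two heat equations on an interval, the first being driven by a boundary control and driving the second through a boundary condition. Lhachemi, Prieur and Tr\'elat showed that, under explicit controllability and observability conditions on the modes, a finite-dimensional output feedback stabilizes this cascade at any prescribed rate in $L^2$ and $H^1$ norms. We give a short self-contained proof for the same controller and the same gains.

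A triangular change of variable gives the Riesz basis property, and one exponential solution decides which modes are controllable. The closed loop then reduces to a Volterra equation, which is solved by contraction when the observer has enough modes. Distributed, pointwise temperature and pointwise flux measurements are treated at once. Under the same conditions, the proof also gives well-posedness, the $L^2$ estimate for pointwise measurements, and an explicit sufficient condition on the order of the observer.
\end{abstract}

\section{Introduction}\label{sec:intro}

Several methods have been used to stabilize cascades of heat equations. State feedback for a cascade with a stable first component is studied in \cite{WSL}, and backstepping for equal reaction coefficients in \cite{KG}. Modal state feedbacks are designed in \cite{TWK1,TWK2} for the system
\begin{subequations}\label{eq:sys}
\begin{align}
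&\partial_t y=\partial_{xx}y+ay, && \partial_t z=\partial_{xx}z+bz,\\
&\partial_x y(t,0)=sz(t,0), && y(t,1)=0,\\
&\partial_x z(t,0)=u(t), && \partial_x z(t,1)=0, \label{eq:input}\\
&y(0,\cdot)=y_0, && z(0,\cdot)=z_0,
\end{align}
\end{subequations}
where $t>0$, $x\in(0,1)$, $a,b,s\in\R$, $s\ne0$, and $u$ is the control. Lhachemi, Prieur and Tr\'elat \cite{LPT} solved the output-feedback problem for \eqref{eq:sys} with the measurement $y_o(t)=\cC y(t,\cdot)$, where
\begin{equation}\label{eq:outputs}
\cC f=\int_0^1 c(x)f(x)\,\mathrm{d}x,\qquad \cC f=f(\xi),\qquad\text{or}\qquad \cC f=f'(\xi),
\end{equation}
with $c\in L^2(0,1)$ and $\xi\in[0,1]$. The state spaces are
\[
\cH^0=L^2(0,1)^2,\qquad \cH^1=\{(f,g)\in H^1(0,1)^2\mid f(1)=0\}.
\]
Their proof computes the generalized eigenvectors of the cascade and of its adjoint, and applies Bari's theorem in each space. Stability is then obtained from Lyapunov functionals and matrix inequalities. The feasibility of these inequalities rests on a bound from \cite{LP} for Lyapunov equations of growing size, after a rescaling that depends on the measurement. The same strategy is applied to longer cascades in \cite{LPTN}.

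In this paper we prove the main theorem of \cite{LPT} (Theorem~1 there, made precise in Theorems~3 and~4 there) by a shorter route. The modes of \eqref{eq:sys} are the numbers
\[
\lambda_{1,n}=a-(n+\tfrac12)^2\pi^2,\qquad \lambda_{2,m}=b-m^2\pi^2,\qquad n,m\in\N=\{0,1,\dots\},
\]
and we denote their set by $\Lambda$. For $\lambda\in\Lambda$, the controllability and observability conditions can be written as
\begin{gather}
\cos\sqrt{b-\lambda}\ne0, \tag{C}\label{eq:C}\\
\cC\sigma_\lambda\ne0,\qquad\text{where}\quad \sigma_\lambda(x)=\frac{\sin\big(\sqrt{a-\lambda}\,(1-x)\big)}{\sqrt{a-\lambda}}. \tag{O}\label{eq:O}
\end{gather}
The square roots may be imaginary, and $\sigma_a(x)=1-x$.

\begin{theorem}\label{thm:main}
Let $a,b,s\in\R$ with $s\ne0$, and let $\delta>0$. Let $\cC$ be a continuous linear functional on $C^1([0,1])$, for instance one of \eqref{eq:outputs}.
\begin{enumerate}
\item If \eqref{eq:C} and \eqref{eq:O} hold at every mode $\lambda\ge-\delta$, then the explicit finite-dimensional output feedback \eqref{eq:ctrl}, with gains and order chosen as in Theorem~\ref{thm:output}, stabilizes \eqref{eq:sys} with decay rate $\delta$, both in $\cH^0$ and in $\cH^1$.
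\item If \eqref{eq:C} or \eqref{eq:O} fails at a mode $\lambda>-\delta$, then no linear output feedback achieves the rate $\delta$ in either space.
\end{enumerate}
Hence every decay rate can be achieved if and only if \eqref{eq:C} and \eqref{eq:O} hold on all of $\Lambda$.
\end{theorem}

The proof has three steps.
\begin{itemize}
\item The generalized eigenvectors are the image of an orthogonal basis under a map $(f,g)\mapsto(f+Sg,g)$, whose inverse is $(f,g)\mapsto(f-Sg,g)$. This replaces Bari's theorem and gives the coordinates.
\item Inserting one exponential solution in the equation of a mode gives its input coefficient. The adjoint operator and its eigenvectors are therefore not needed.
\item The closed loop reduces to a Volterra equation whose dimension does not depend on the order of the observer. Its kernel is bounded by the remainder of a convergent series. One contraction then replaces the Lyapunov analysis, for all measurements and both norms, and also constructs the solution.
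\end{itemize}
We use only cosine series, elementary inequalities, the contraction principle and finite-dimensional pole placement.

Several ingredients come from earlier work. The eigenvectors, the lifting of the boundary input and the controller are those of \cite{LPT}, and we verify what we need about them. The lifting goes back to Fattorini \cite{Fat}, and the controller architecture to Sakawa \cite{Sak}; see also \cite{Bal,Cur,KF}. Triangular decoupling is standard for cascades (see, e.g., \cite{Nat}), and the second step is the classical test for a pole-zero cancellation.

The third step is a small-gain argument, and the closest ones are those of Gr\"une and Meurer \cite{GM} and of Xia, Casadei, Ferrante and Scardovi \cite{XCFS}. In \cite{GM} the gains of the neglected modes are summed, as they are here, under a boundedness assumption on the output coefficients that excludes flux measurements. In \cite{XCFS} this controller architecture is analyzed for abstract systems with unbounded outputs, using exponentially weighted gains that involve time derivatives, a similarity transformation, and a transfer of stability from the domain of the generator to the state space. We avoid those steps by estimating the free response of the output in $L^1$ in time. A different controller for abstract parabolic systems, based on filters and Galerkin approximation, is given in \cite{NP}.

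The proof also applies to the non-collocated cascade, in which \eqref{eq:input} is replaced by
\begin{equation}\label{eq:input2}
\partial_xz(t,0)=0,\qquad \partial_xz(t,1)=u(t).
\end{equation}
Condition \eqref{eq:C} then disappears (Remark~\ref{rem:noncol}). The dual cascades and the exact controllability results of \cite{LPT} are not part of its main theorem and are not considered here.

Section~\ref{sec:spectral} establishes the Riesz basis property. Section~\ref{sec:reduction} derives the equations of the modes and their controllability. State feedback is treated in Section~\ref{sec:state} and output feedback in Section~\ref{sec:output}, where Theorem~\ref{thm:main} is proved. Section~\ref{sec:conclusion} concludes.

\section{Spectral analysis}\label{sec:spectral}

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,1)$ and $|\cdot|$ for Euclidean norms. For $k\in\{0,1\}$, the space $\cH^k$ carries the norm of $H^k(0,1)^2$. Modes are indexed by $j=(i,n)\in\{1,2\}\times\N$, and we set $w_j=n+1$. The constants implied by $\lesssim$ do not depend on the mode, on time, on the initial data, or on the integers $N,M$ of Section~\ref{sec:output}.

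\subsection{Generalized eigenvectors}

Let $\cA(f,g)=(f''+af,\,g''+bg)$ on
\[
D(\cA)=\{(f,g)\in H^2(0,1)^2\mid f'(0)=sg(0),\ f(1)=g'(0)=g'(1)=0\}.
\]
We start from the two orthonormal bases of $L^2(0,1)$
\[
p_n(x)=\sqrt2\cos\big((n+\tfrac12)\pi x\big),\qquad q_m(x)=\mu_m\cos(m\pi x),
\]
where $\mu_0=1$ and $\mu_m=\sqrt2$ for $m\ge1$. Let $\Delta=\{(n,m)\mid\lambda_{1,n}=\lambda_{2,m}\}$, and let $\Delta_1,\Delta_2$ be its two projections. With $\omega_m=\sqrt{a-\lambda_{2,m}}$, we have $m\in\Delta_2$ if and only if $\cos\omega_m=0$. Define
\[
\phi_{1,n}=(p_n,0),\qquad \phi_{2,m}=(h_m,q_m),\qquad
h_m(x)=\begin{cases}
-s\mu_m\,\sigma_{\lambda_{2,m}}(x)/\cos\omega_m & \text{if } m\notin\Delta_2,\\[1mm]
s\mu_m(1-x)\sin(\omega_mx)/\omega_m & \text{if } m\in\Delta_2.
\end{cases}
\]

\begin{lemma}\label{lem:eig}
We have $\phi_j\in D(\cA)$ and $\cA\phi_j=\lambda_j\phi_j$, except that
\[
\cA\phi_{2,m}=\lambda_{2,m}\phi_{2,m}-\sqrt2\,s\mu_m\phi_{1,n}\qquad\text{if }(n,m)\in\Delta .
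\]
The set $\Delta$ is finite, and
\begin{equation}\label{eq:bounds}
\|h_m\|_{L^\infty}\lesssim(m+1)^{-1},\qquad \|h_m'\|_{L^\infty}\lesssim1,\qquad \|\phi_j\|_{C^1\times C^1}\lesssim w_j .
\end{equation}
\end{lemma}

\begin{proof}
In both cases $h_m(1)=0$ and $h_m'(0)=s\mu_m=sq_m(0)$. The function $h_m''+\omega_m^2h_m$ equals $0$ in the first case and $-2s\mu_m\cos(\omega_mx)=-\sqrt2\,s\mu_mp_n$ in the second. This proves the identities. For large $m$, the number $\omega_m=\sqrt{m^2\pi^2+a-b}$ is positive, and $\omega_m-m\pi\to0$. Hence $|\cos\omega_m|\to1$, which shows that $\Delta$ is finite and gives \eqref{eq:bounds}.
\end{proof}

\subsection{Riesz basis property}

\begin{lemma}\label{lem:basis}
For $k\in\{0,1\}$, the map $(x_j)\mapsto\sum_jx_j\phi_j$ is an isomorphism from the Hilbert space of sequences with $\sum_jw_j^{2k}x_j^2<\infty$ onto $\cH^k$. The coordinates of $(f,g)$ are
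\begin{equation}\label{eq:coord}
\ell_{1,n}(f,g)=\langle f-Sg,p_n\rangle,\qquad \ell_{2,m}(f,g)=\langle g,q_m\rangle,\qquad\text{where}\quad Sg=\sum_m\langle g,q_m\rangle h_m .
\end{equation}
\end{lemma}

\begin{proof}
The vectors $(p_n,0)$ and $(0,q_m)$ form an orthogonal basis of $\cH^k$, with norms comparable to $w_j^k$. By \eqref{eq:bounds} and the Cauchy--Schwarz inequality,
\[
\sum_m|\langle g,q_m\rangle|\,\|h_m\|_{H^k}\lesssim\sum_m\frac{(m+1)^k|\langle g,q_m\rangle|}{m+1}\lesssim\|g\|_{H^k}.
\]
Since $h_m(1)=0$, the map $(f,g)\mapsto(f+Sg,g)$ is thus bounded on $\cH^k$, with bounded inverse $(f,g)\mapsto(f-Sg,g)$. It sends $(p_n,0)$ to $\phi_{1,n}$ and $(0,q_m)$ to $\phi_{2,m}$.
\end{proof}

\section{Spectral reduction and controllability of the modes}\label{sec:reduction}

\subsection{Solutions and homogeneous representation}

Let $u$ be locally integrable. A \emph{solution} of \eqref{eq:sys} is a function
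\[
\cX=(y,z)\in C([0,\infty);\cH^0)\cap L^1_{\rm loc}([0,\infty);\cH^1)
\]
with $\cX(0)=(y_0,z_0)$ such that, for all $(f,g)\in\cH^1$, in the sense of distributions in $t$,
\begin{equation}\label{eq:weak}
\begin{aligned}
\ddt\langle y,f\rangle&=-\langle\partial_xy,f'\rangle+a\langle y,f\rangle-sz(t,0)f(0),\\
\ddt\langle z,g\rangle&=-\langle\partial_xz,g'\rangle+b\langle z,g\rangle-u(t)g(0).
\end{aligned}
\end{equation}
Classical solutions satisfy this definition. Taking $g=q_m$ and $f=p_n$ gives
\begin{equation}\label{eq:fourier}
\Big(\ddt-\lambda_{2,m}\Big)\langle z,q_m\rangle=-\mu_mu,\qquad
\Big(\ddt-\lambda_{1,n}\Big)\langle y,p_n\rangle=-\sqrt2\,sz(t,0).
\end{equation}
So $z_0$ and $u$ determine $z$, and then $y_0$ and $z$ determine $y$. Solutions are therefore unique.

Suppose that $u\in C^1([0,\infty))$, and set
\[
v=\dot u,\qquad \varphi(x)=x-x^2/2,\qquad \alpha=\varphi''+b\varphi,\qquad \beta=-\varphi .
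\]
Since $\varphi(0)=\varphi'(1)=0$ and $\varphi'(0)=1$, the substitution $\tilde\cX=\cX-(0,\varphi)u$ formally turns \eqref{eq:sys} into $\ddt\tilde\cX=\cA\tilde\cX+(0,\alpha)u+(0,\beta)v$. We now solve this equation mode by mode.

\subsection{Dynamics of the modes}

Define $\alpha_j=\ell_j(0,\alpha)$, $\beta_j=\ell_j(0,\beta)$, $\eta_j=|\alpha_j|+|\beta_j|$, $c_{1,n}=\cC p_n$ and $c_{2,m}=\cC h_m$. Lemmas~\ref{lem:eig} and~\ref{lem:basis} give
\begin{equation}\label{eq:coef}
(\eta_j)\in\ell^2,\qquad |c_j|\lesssim w_j .
\end{equation}

\begin{lemma}\label{lem:modes}
Let $(y_0,z_0)\in\cH^0$ and $u\in C^1([0,\infty))$. Define $x_j$ by $x_j(0)=\ell_j(y_0,z_0-\varphi u(0))$ and
\begin{subequations}\label{eq:modes}
\begin{align}
\dot x_j&=\lambda_jx_j+\alpha_ju+\beta_jv, && j\notin\{1\}\times\Delta_1, \label{eq:simple}\\
\dot x_{1,n}&=\lambda_{1,n}x_{1,n}-\sqrt2\,s\mu_mx_{2,m}+\alpha_{1,n}u+\beta_{1,n}v, && (n,m)\in\Delta.
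\end{align}
\end{subequations}
Then $\cX=(0,\varphi)u+\sum_jx_j\phi_j$ is the solution of \eqref{eq:sys}. For every $T>0$, the series converges absolutely in $L^1(0,T;C^1\times C^1)$. In particular, $y_o$ is defined for almost every $t$, and $y_o=\sum_jc_jx_j$ in $L^1(0,T)$.
\end{lemma}

\begin{proof}
For all but finitely many $j$, equation \eqref{eq:simple} holds with $\lambda_j\le-w_j^2$. For these $j$ and $t\in[0,T]$,
\[
|x_j(t)|\le e^{-w_j^2t}|x_j(0)|+w_j^{-2}\eta_j\max_{[0,T]}(|u|+|v|).
\]
The sequences $(x_j(0))$, $(\eta_j)$ and $(1/w_j)$ belong to $\ell^2$. Hence $\sum_j\max_{[0,T]}x_j^2$ and $\sum_jw_j\|x_j\|_{L^1(0,T)}$ are finite. By Lemma~\ref{lem:basis} and \eqref{eq:bounds}, the series converges in $C([0,T];\cH^0)$ and absolutely in $L^1(0,T;C^1\times C^1)$.

Truncate the series to a finite set $J$ that contains $\{1\}\times\Delta_1$ and $\{2\}\times\Delta_2$. By Lemma~\ref{lem:eig}, the resulting function satisfies the boundary conditions of \eqref{eq:sys}, and it satisfies the two heat equations up to the source term $-\sum_{j\notin J}(\alpha_ju+\beta_jv)\phi_j$. This term tends to $0$ in $C([0,T];\cH^0)$ as $J$ exhausts the indices. Passing to the limit gives \eqref{eq:weak}.
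\end{proof}

\subsection{Controllability properties}

Let $j\notin\{1\}\times\Delta_1$. Since $\ell_j(\cX)=x_j-\beta_ju$, equation \eqref{eq:simple} reads
\begin{equation}\label{eq:nu}
\Big(\ddt-\lambda_j\Big)\ell_j(\cX)=\nu_ju,\qquad \nu_j=\alpha_j+\lambda_j\beta_j .
\end{equation}

\begin{lemma}\label{lem:nu}
For $j\notin\{1\}\times\Delta_1$, we have $\nu_j\ne0$ if and only if \eqref{eq:C} holds at $\lambda_j$.
\end{lemma}

\begin{proof}
If $j=(2,m)$, then \eqref{eq:fourier} gives $\nu_j=-\mu_m\ne0$, and \eqref{eq:C} holds because $\cos m\pi\ne0$.

Let $j=(1,n)$ and $\rho=\sqrt{b-\lambda_j}$. Since $n\notin\Delta_1$, we have $\rho\sin\rho\ne0$. Consider a solution with
\[
z(t,x)=e^{\lambda_jt}\cos(\rho(1-x)),\qquad u(t)=e^{\lambda_jt}\rho\sin\rho .
\]
In $\ell_j(\cX)=\langle y,p_n\rangle-\langle Sz,p_n\rangle$, the last term is a multiple of $e^{\lambda_jt}$, so it does not contribute to \eqref{eq:nu}. Comparing \eqref{eq:nu} with \eqref{eq:fourier} gives $\nu_j\,\rho\sin\rho=-\sqrt2\,s\cos\rho$.
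\end{proof}

\begin{remark}\label{rem:noncol}
For the input \eqref{eq:input2}, replace $-u(t)g(0)$ by $u(t)g(1)$ in \eqref{eq:weak} and take $\varphi(x)=x^2/2$. Then $\nu_{2,m}=(-1)^m\mu_m$, and the test solution $z=e^{\lambda_jt}\cos(\rho x)$ gives $\nu_{1,n}\,\rho\sin\rho=\sqrt2\,s$. No $\nu_j$ vanishes, and nothing else changes. All the theorems of this paper thus hold for that cascade with \eqref{eq:C} omitted.
\end{remark}

\section{State-feedback}\label{sec:state}

For $N,M\in\N$, let $J(N,M)=\{(1,n)\mid n\le N\}\cup\{(2,m)\mid m\le M\}$. Fix $\delta>0$ and $N_0,M_0\in\N$ such that
\begin{equation}\label{eq:N0}
\lambda_{1,N_0+1}<-\delta,\qquad \lambda_{2,M_0+1}<-\delta,\qquad \Delta\subset\{0,\dots,N_0\}\times\{0,\dots,M_0\}.
\end{equation}
Set $J_0=J(N_0,M_0)$ and $d_j=-\lambda_j-\delta$. Outside $J_0$ we have $d_j>0$ and $d_j/w_j^2\to\pi^2$, so
\begin{equation}\label{eq:d}
w_j^2\lesssim d_j,\qquad j\notin J_0 .
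\end{equation}
Let $X_1$, $B_u$, $B_v$ be the columns with entries $x_j$, $\alpha_j$, $\beta_j$ for $j\in J_0$, listed in any fixed order. Let $C_1$ be the row with entries $c_j$, $j\in J_0$. By \eqref{eq:modes},
\begin{equation}\label{eq:X1}
\dot X_1=A_1X_1+B_uu+B_vv,
\end{equation}
where $A_1$ has diagonal entries $\lambda_j$, the entry $-\sqrt2\,s\mu_m$ in row $(1,n)$ and column $(2,m)$ for each $(n,m)\in\Delta$, and zeros elsewhere. The system with state $\col(X_1,u)$ and input $v$ has the matrices
\[
A_a=\begin{bmatrix}A_1&B_u\\0&0\end{bmatrix},\qquad B_a=\begin{bmatrix}B_v\\1\end{bmatrix}.
\]

Call a matrix \emph{$\delta$-stable} if its eigenvalues have real parts less than $-\delta$. Call $\lambda$ an \emph{uncontrollable eigenvalue} of a pair $(A,B)$ if $\theta A=\lambda\theta$ and $\theta B=0$ for some complex row $\theta\ne0$. By the Hautus test, the pair is controllable if and only if it has no such eigenvalue. By the pole-shifting theorem, $A-BK$ is $\delta$-stable for some real $K$ if and only if all such eigenvalues have real parts less than $-\delta$ (see \cite{Son} for both facts). Unobservable eigenvalues are defined by transposition, and the transposed statements hold.

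\begin{lemma}\label{lem:hautus}
The uncontrollable eigenvalues of $(A_a,B_a)$ are the $\lambda_j$, $j\in J_0$, at which \eqref{eq:C} fails. The unobservable eigenvalues of $(A_1,C_1)$ are the $\lambda_j$, $j\in J_0$, at which \eqref{eq:O} fails.
\end{lemma}

\begin{proof}
Since $s\ne0$, each eigenspace of $A_1$ is a line. Up to scalars, the left eigenvectors are the coordinate rows with $j\notin\{1\}\times\Delta_1$, and the right eigenvectors are the coordinate columns with $j\notin\{2\}\times\Delta_2$.

A nonzero row $(\theta,\theta_0)$ annihilates both $B_a$ and $A_a-\lambda I$ if and only if
\[
\theta_0=-\theta B_v,\qquad \theta\ne0,\qquad \theta A_1=\lambda\theta,\qquad \theta(B_u+\lambda B_v)=0 .
\]
For the coordinate row $j$, the last equation is $\nu_j=0$, and Lemma~\ref{lem:nu} gives the first claim. For $j\notin\{2\}\times\Delta_2$, the first component of $\phi_j$ is a nonzero multiple of $\sigma_{\lambda_j}$. So $c_j=0$ if and only if \eqref{eq:O} fails at $\lambda_j$, which is the second claim.
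\end{proof}

The next lemma reduces stability in both norms to the decay of finitely many scalar functions.

\begin{lemma}\label{lem:tail}
Let $k\in\{0,1\}$, $\cX(0)\in\cH^k$ and $u\in C^1([0,\infty))$. If $|X_1(t)|+|u(t)|+|v(t)|\le Re^{-\delta t}$ for all $t\ge0$, then
\[
\|\cX(t)\|_{\cH^k}\lesssim e^{-\delta t}\big(\|\cX(0)\|_{\cH^k}+R\big),\qquad t\ge0.
\]
\end{lemma}

\begin{proof}
For $j\notin J_0$, variation of constants in \eqref{eq:simple} gives
\begin{equation}\label{eq:scalar}
e^{\delta t}|x_j(t)|\le|x_j(0)|+R\,\eta_j/d_j .
\end{equation}
By \eqref{eq:coef} and \eqref{eq:d}, the sequence $(w_j^k\eta_j/d_j)_{j\notin J_0}$ is in $\ell^2$. Multiply \eqref{eq:scalar} by $w_j^k$, take $\ell^2$ norms and apply Lemma~\ref{lem:basis}. The remaining part $(0,\varphi)u+\sum_{j\in J_0}x_j\phi_j$ of $\cX$ has norm $\lesssim Re^{-\delta t}$ by assumption.
\end{proof}

\begin{theorem}\label{thm:state}
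Assume \eqref{eq:N0}, and let $K$ be such that $A_a-B_aK$ is $\delta$-stable. Under the feedback $\dot u=-K\col(X_1,u)$, for $k\in\{0,1\}$, $\cX(0)\in\cH^k$ and $u(0)\in\R$, the solution of \eqref{eq:sys} satisfies
\[
\|\cX(t)\|_{\cH^k}+|u(t)|\lesssim e^{-\delta t}\big(\|\cX(0)\|_{\cH^k}+|u(0)|\big),\qquad t\ge0.
\]
\end{theorem}

\begin{proof}
The vector $\col(X_1,u)$ solves the linear differential equation with matrix $A_a-B_aK$. So Lemma~\ref{lem:tail} applies with $R\lesssim\|\cX(0)\|_{\cH^0}+|u(0)|$.
\end{proof}

\section{Output-feedback}\label{sec:output}

\subsection{Controller and stability estimate}

Let $N\ge N_0$, $M\ge M_0$ and $J=J(N,M)$. The controller of \cite{LPT} is
\begin{subequations}\label{eq:ctrl}
\begin{align}
\dot u&=v=-K\col(\hat X_1,u),\\
\dot{\hat X}_1&=A_1\hat X_1+B_uu+B_vv+L\Big(y_o-C_1\hat X_1-\sum_{j\in J\setminus J_0}c_j\hat x_j\Big), \label{eq:obs}\\
\dot{\hat x}_j&=\lambda_j\hat x_j+\alpha_ju+\beta_jv,\qquad j\in J\setminus J_0. \label{eq:copy}
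\end{align}
\end{subequations}
Its state is $Z=\col(\hat X_1,u,(\hat x_j)_{j\in J\setminus J_0})$. A closed-loop solution consists of a solution $\cX$ of \eqref{eq:sys} and a locally absolutely continuous $Z$ that satisfies \eqref{eq:ctrl} almost everywhere. The first equation forces $u\in C^1$, so $y_o$ is defined by Lemma~\ref{lem:modes}.

We will work with the vector $W=\col(\hat X_1,u,X_1-\hat X_1)$. Set $L_a=\col(L,0)$ and
\[
F=\begin{bmatrix}A_a-B_aK&L_aC_1\\0&A_1-LC_1\end{bmatrix},\qquad G=\begin{bmatrix}L_a\\-L\end{bmatrix}.
\]
Since $u$ and $v=-K\col(\hat X_1,u)$ are linear functions of $W$, we can write $\alpha_ju+\beta_jv=r_jW$ for a row $r_j$ with $|r_j|\lesssim\eta_j$. None of $F$, $G$ and $r_j$ depends on $N$ or $M$.

\begin{theorem}\label{thm:output}
Let $a,b,s\in\R$ with $s\ne0$, let $\cC$ be a continuous linear functional on $C^1([0,1])$, and let $\delta>0$. Assume \eqref{eq:N0}, and let $K,L$ be any gains such that $A_a-B_aK$ and $A_1-LC_1$ are $\delta$-stable. Then
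\begin{equation}\label{eq:gain}
\gamma_{N,M}=\Big(\int_0^\infty e^{\delta t}|e^{Ft}G|\,\mathrm{d}t\Big)\sum_{j\notin J(N,M)}\frac{|c_j|\,|r_j|}{d_j}
\end{equation}
tends to $0$ as $N,M\to\infty$. Whenever $\gamma_{N,M}<1$, the closed loop \eqref{eq:sys}, \eqref{eq:ctrl} has a unique solution for every $\cX(0)\in\cH^0$ and every $Z(0)$. If $k\in\{0,1\}$ and $\cX(0)\in\cH^k$, this solution satisfies
\begin{equation}\label{eq:decay}
\|\cX(t)\|_{\cH^k}+|Z(t)|\lesssim\frac{e^{-\delta t}}{1-\gamma_{N,M}}\big(\|\cX(0)\|_{\cH^k}+|Z(0)|\big),\qquad t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
For functions of time, write $\|f\|_p=\|e^{\delta t}f\|_{L^p(0,\infty)}$ and $(f*g)(t)=\int_0^tf(t-\tau)g(\tau)\,\mathrm{d}\tau$. Young's inequality $\|f*g\|_p\le\|f\|_1\|g\|_p$ holds for these weighted norms. Put $R_0=\|\cX(0)\|_{\cH^0}+|Z(0)|$ and $\Gamma(t)=e^{Ft}G$. The block triangular matrix $F$ is $\delta$-stable, so $\|\Gamma\|_1$ and $\|\Gamma\|_\infty$ are finite.

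\medskip\noindent\emph{Step 1: a Volterra equation.}
Consider a closed-loop solution. By \eqref{eq:X1} and \eqref{eq:ctrl},
\begin{equation}\label{eq:W}
\dot W=FW+G\zeta,\qquad\text{where}\quad \zeta=y_o-C_1X_1-\sum_{j\in J\setminus J_0}c_j\hat x_j .
\end{equation}
Set $\hat x_j=0$ for $j\notin J$, and $e_j=x_j-\hat x_j$ for $j\notin J_0$. Lemma~\ref{lem:modes} gives $\zeta=\sum_{j\notin J_0}c_je_j$. Moreover $\dot e_j=\lambda_je_j$ if $j\in J\setminus J_0$, and $\dot e_j=\lambda_je_j+r_jW$ if $j\notin J$. Hence
\begin{equation}\label{eq:zeta}
\zeta=\zeta_0+\kappa*W,\qquad \zeta_0(t)=\sum_{j\notin J_0}c_je^{\lambda_jt}e_j(0),\qquad \kappa(t)=\sum_{j\notin J}c_je^{\lambda_jt}r_j .
\end{equation}
Both series converge absolutely for $\|\cdot\|_1$. Indeed, $\|c_je^{\lambda_jt}\|_1=|c_j|/d_j\lesssim1/w_j$ by \eqref{eq:coef} and \eqref{eq:d}, and the sequences $(1/w_j)$, $(e_j(0))$ and $(|r_j|)$ are in $\ell^2$. The Cauchy--Schwarz inequality therefore gives
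\[
\|\zeta_0\|_1\lesssim R_0,\qquad \sum_{j\notin J_0}\frac{|c_j|\,|r_j|}{d_j}<\infty .
\]
The sum in \eqref{eq:gain} is a remainder of this last series, so $\gamma_{N,M}\to0$. Finally, \eqref{eq:W} and \eqref{eq:zeta} yield
\begin{equation}\label{eq:volterra}
W=e^{Ft}W(0)+\Gamma*\zeta_0+(\Gamma*\kappa)*W,\qquad\text{with}\quad\|\Gamma*\kappa\|_1\le\gamma_{N,M}.
\end{equation}

\medskip\noindent\emph{Step 2: uniqueness and decay.}
Let $\gamma_{N,M}<1$. The terms $W(0)$ and $\zeta_0$ depend only on the initial data. The right-hand side of \eqref{eq:volterra} is a contraction on the space of continuous functions with $\|W\|_\infty<\infty$, and its fixed point satisfies
\[
(1-\gamma_{N,M})\|W\|_\infty\le\|e^{Ft}W(0)\|_\infty+\|\Gamma\|_\infty\|\zeta_0\|_1\lesssim R_0 .
\]
The same contraction acts on each interval $[0,T]$, so this fixed point is the only continuous solution of \eqref{eq:volterra}. It determines $\hat X_1$ and $u$, hence the whole closed-loop solution. Since $\hat X_1$, $X_1$, $u$ and $v$ are linear functions of $W$, Lemma~\ref{lem:tail} applies with $R\lesssim R_0/(1-\gamma_{N,M})$. By \eqref{eq:copy}, the bound \eqref{eq:scalar} also holds with $\hat x_j$ in place of $x_j$. This proves \eqref{eq:decay}.

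\medskip\noindent\emph{Step 3: existence.}
Given the initial data, write the fixed point as $W=\col(\hat X_1,u,E)$. It is locally absolutely continuous and solves
\begin{equation}\label{eq:back}
\dot W=FW+G(\zeta_0+\kappa*W).
\end{equation}
The row of $u$ reads $\dot u=-K\col(\hat X_1,u)$, so $u\in C^1$. Define $\cX$ by Lemma~\ref{lem:modes} and $\hat x_j$ by \eqref{eq:copy}. Adding the rows of $\hat X_1$ and $E$ in \eqref{eq:back} shows that $\hat X_1+E$ solves \eqref{eq:X1} with initial value $X_1(0)$. Thus $E=X_1-\hat X_1$. Define $\zeta$ as in \eqref{eq:W}. Identity \eqref{eq:zeta} holds, because its derivation used only Lemma~\ref{lem:modes}, \eqref{eq:copy} and $\alpha_ju+\beta_jv=r_jW$. The rows of $\hat X_1$ in \eqref{eq:back} are then exactly \eqref{eq:obs}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:output} contains Theorems~3 and~4 of \cite{LPT}. The vectors $\phi_j$ and the lifting $\varphi$ are the same as there, and so are the coordinates and the controller. Condition \eqref{eq:C} fails exactly at the modes $\lambda_{1,n}$ with $n$ in the set
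\[
\Theta(a,b)=\big\{n\in\N\mid 4(b-a)=\big((2l+1)^2-(2n+1)^2\big)\pi^2\text{ for some }l\in\N\big\}
\]
of that paper. By Lemma~\ref{lem:hautus}, its controllability and observability assumptions amount to \eqref{eq:C} and \eqref{eq:O} at all $\lambda_j$, $j\in J_0$. Its classical solutions are solutions in our sense. By \eqref{eq:decay} with $k=0$, so are their limits in $\cH^0$, the mild solutions.

In \cite{LPT}, the $\cH^0$ estimate is stated for the distributed measurement, and the $\cH^1$ estimate for compatible data in $H^2$. Estimate \eqref{eq:decay} holds for all three measurements and all data in $\cH^k$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

Assume that \eqref{eq:C} and \eqref{eq:O} hold at every mode $\lambda\ge-\delta$. Since $\Delta$ is finite, we can choose $N_0,M_0$ satisfying \eqref{eq:N0}. Lemma~\ref{lem:hautus} and pole shifting provide the gains $K$ and $L$. Theorem~\ref{thm:output} then gives the first assertion for all large enough $N,M$.

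Suppose that \eqref{eq:O} fails at a mode $\lambda$. Write $\lambda=\lambda_j$ with $j\notin\{2\}\times\Delta_2$, so that $c_j=0$. Then $\cX=e^{\lambda t}\phi_j$ solves \eqref{eq:sys} with $u=0$ and $y_o=0$. It is thus a closed-loop trajectory for every linear controller started from rest.

Suppose that \eqref{eq:C} fails at a mode $\lambda$. Write $\lambda=\lambda_j$ with $j\notin\{1\}\times\Delta_1$. By Lemma~\ref{lem:nu} and \eqref{eq:nu}, we have $\ell_j(\cX(t))=e^{\lambda t}\ell_j(\cX(0))$ for every $C^1$ input. This identity extends to any solution with a locally integrable input. Indeed, if $\chi_\varepsilon$ is a mollifier supported in $(0,\varepsilon)$, then $\int\chi_\varepsilon(\tau)\cX(t+\tau)\,\mathrm{d}\tau$ is a solution with a smooth input, and it tends to $\cX(t)$ in $\cH^0$ as $\varepsilon\to0$.

In both cases, the initial state $\phi_j\in\cH^1$ gives a trajectory whose $\cH^0$ norm is at least a positive multiple of $e^{\lambda t}$. If $\lambda>-\delta$, this excludes the rate $\delta$ in both spaces. \qed

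\section{Conclusion}\label{sec:conclusion}

We have reproved the stabilization theorem of \cite{LPT}, for its own controller and under its own conditions on the modes, without the adjoint eigenvectors, Bari's theorem or a Lyapunov functional. Once the cascade has been put in modal form and the gains have been chosen, stability rests on the square summability of two sequences, $(\eta_j)$ and $(c_j/d_j)$. Their product is summable, so the modes left out of the observer feed back into the loop with a gain that tends to zero as the order of the observer grows.

\end{document}
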